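\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\def\pr{\mathrm{pr}}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\calB{\mathcal B}
\def\calN{\mathcal N}
\def\wh{\widehat}
\def\trans{^{\rm T}}

\begin{document}
\title{Quantile regression with measurement errors\\ of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal measurement error can be cancelled by adding an imaginary variate. We ask how much of this device survives without normality, and what it then reveals about a regression quantile. A known error law has a cancel variate exactly when its moment generating function is entire and has no zeros. When the error law is unknown and may vary with the subject, the covariate and the response, one complex weighted average of $k$ unbiased replicates cancels the first $k$ error moments. We determine, up to constant factors and at every covariate value, how closely $k$ replicates identify a general analytic quantile function, and we construct a confidence set that attains this accuracy. The answer depends on the boundary of the covariate support and on the turning points of the quantile function. For a response density with two bounded derivatives, a line is determined to order $k^{-6}$, a plane over a disc to order $k^{-5}$, and a parabola without a turning point to order $k^{-4}$. These orders cannot be improved, even for errors arbitrarily close to normal. In a sample of size $n$, exact normality is worth the same as order $\log n/\log\log n$ replicates.
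\end{abstract}

\section{Introduction}
Much of the appeal of quantile regression lies in how little it assumes. One conditional quantile is modelled, and the rest of the response distribution is left free (Koenker and Bassett, 1978). This economy is usually lost when a covariate is measured with error, because the error is then taken to be independent of the other variables, and often to have a known shape. Such assumptions are doubtful for self-reports, ratings and counts, whose spread and skewness change with the true value and from person to person.

Existing methods restrict the errors in different ways. He and Liang (2000) require the regression and measurement errors to be jointly spherically symmetric. Wei and Carroll (2009) combine an error model with linearity at all quantile levels. Wang, Stefanski and Zhu (2012) treat a single level under normal or Laplace errors. Firpo, Galvao and Song (2017) leave the error law unspecified and use replicates, but need independence conditions for deconvolution. Hu and Schennach (2008) let the error depend on the true covariate, under exclusion and injectivity conditions. Chesher (2017) describes the bias through an expansion in the error variance. Most recently, Li, Ma and Wang (2026) treat nonlinear quantile regression by smoothing the score and adding an imaginary normal ``cancel variate'', in the manner of Stefanski (1989). They use replicates only to estimate the error covariance, and leave other error structures as an open problem. Woolsey and Huang (2025) use complex and hypercomplex numbers to reduce the bias caused by non-normal errors. We know of no work that determines what replicates say about a regression quantile when there is no error model.

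We show that the replicates supply their own cancel variate, which is exact for every error law on polynomials of degree at most $k$, the number of replicates. We then replace the quantile score by moment inequalities that are polynomial in the covariate. Our main result is a pair of matching bounds on the set of quantile functions compatible with the data. Suppose the conditional distribution function of the response has smoothness $r$. Averaging the replicates leaves an error of size $k^{-1/2}$, so a correction based on Taylor expansion has a remainder of order $k^{-r/2}$. The attainable accuracy turns out to be at least $k^{-r}$ everywhere, and at least $k^{-2r}$ at the vertices of the support and at the turning points of the quantile function. A parametric model is determined more or less precisely according to how many such points it has.

Our tools have several sources. Moment matching shows that $k$ binary trials determine a latent distribution to Wasserstein distance of order $1/k$ (Tian, Kong and Valiant, 2017). The degree $\log n/\log\log n$ appears in normal deconvolution with compact support (Meister, 2007; Wu and Yang, 2020). That polynomials resolve finer detail near a boundary is classical (Timan, 1963), and we use the multivariate theory of Dubiner (1995) and Dai and Prymak (2024).

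\section{Methods}
\subsection{Model and Method}
Fix $\tau\in(0,1)$ and consider the model
\begin{equation}\label{model}
Y=m(X,\beta)+\epsilon,\qquad \pr(\epsilon\le0\mid X)=\tau,
\end{equation}
where $\beta\in\calB\subset\R^p$ and the unobserved covariate $X$ has been scaled to lie in $[-1,1]^d$. Each subject has a measurement distribution $Q$, which is a random probability measure on $\R^d$, and
\begin{equation}\label{errors}
W_1,\dots,W_k\mid (X,Y,Q)\ \text{ are iid from } Q,\qquad \int w\,dQ(w)=X .
\end{equation}
The dependence of $Q$ on $(X,Y)$ is otherwise arbitrary. We observe $n$ independent copies of $(W_1,\dots,W_k,Y)$.

Let $\Pi_k$ be the space of real polynomials on $\R^d$ of degree at most $k$. Define complex numbers $a_1,\dots,a_k$ by
\begin{equation}\label{weights}
\prod_{j=1}^k(1+a_jz)=\sum_{l=0}^k\frac{z^l}{l!}.
\end{equation}
They sum to one, so $\sum_ja_jW_j$ is the mean of the replicates plus a complex contrast. This contrast is our cancel variate. For $k=2$ the weights are $(1\pm\sqrt{-1})/2$, which is the construction of Stefanski, Novick and Devanarayan (2005) for two normal measurements. For $g\in\Pi_k$ we average over the permutations $\sigma$ of the replicates and set
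\[
Sg\equiv\frac1{k!}\sum_\sigma g\Big(\sum_{j=1}^ka_jW_{\sigma(j)}\Big).
\]
Theorem \ref{th:cancel} below gives $E(Sg\mid X,Y,Q)=g(X)$. Hence, for any finite sum
\[
G(x,Y)=g(x)+\sum_jg_j(x)I(Y\le y_j),\qquad g,g_j\in\Pi_k,
\]
the sample mean of $Sg+\sum_j(Sg_j)I(Y\le y_j)$ is unbiased for $E\{G(X,Y)\}$. We denote it by $\wh E(G)$. We write $\|G\|$ for the sum of the absolute values of all coefficients of $g$ and the $g_j$.

The quantile score is not of this form, so we interpolate it. Let $F(y\mid x)$ be the conditional distribution function of $Y$. Fix $r>1$ and put $\ell=\lceil r\rceil-1$. For a function $f$ on $\R$, let $\|f\|_r$ be the largest of $\sup|f'|,\dots,\sup|f^{(\ell)}|$ and the H\"older constant of $f^{(\ell)}$ with exponent $r-\ell$. Suppose that $\|F(\cdot\mid x)\|_r\le L$ and $k\ge2\ell+4$, and put $N=\lfloor k/(2\ell+4)\rfloor$. Let $m_N(\cdot,\gamma)\in\Pi_N$ be a best uniform approximation to $m(\cdot,\gamma)$ on $[-1,1]^d$, and let $\delta_N$ be the supremum of its error over $\gamma\in\calB$. Let $\Lambda_0,\dots,\Lambda_\ell$ be the Lagrange polynomials for the nodes $0,\dots,\ell$. For $\gamma\in\calB$, $y\in\R$ and $h>0$, define $t(x)\equiv\{m_N(x,\gamma)-y\}/h$ and
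\begin{align*}
\psi(x,Y)&\equiv\sum_{j=0}^\ell\Lambda_j\{t(x)\}I(Y\le y+jh)-\tau,\\
b(x)&\equiv L(\ell+1)^{2\ell+2}h^r\{1+t(x)^2\}^\ell+L\delta_N .
\end{align*}
Interpolation reproduces the Taylor polynomial of degree $\ell$ of $F(\cdot\mid x)$ at $y$. Therefore
\[
\Big|\sum_j\Lambda_j(t)F(y+jh\mid x)-F(y+th\mid x)\Big|\le Lh^r\Big\{|t|^r+\sum_jj^r|\Lambda_j(t)|\Big\}.
\]
Since $|\Lambda_j(t)|\le(|t|+\ell)^\ell$ and $r\le\ell+1\le2\ell$, we obtain
\begin{equation}\label{bias}
\big|E\{\psi(X,Y)\mid X=x\}-[F\{m(x,\gamma)\mid x\}-\tau]\big|\le b(x).
\end{equation}
The term in square brackets vanishes at $\gamma=\beta$. The true parameter thus satisfies
\begin{equation}\label{ineq}
E\big[q(X)^2\{b(X)\pm\psi(X,Y)\}\big]\ge0\quad\text{for all }q\in\Pi_{2N},\ y\in\R,\ h>0.
\end{equation}
For each $(y,h)$, this says that two moment matrices are positive semidefinite. The integrands have degree at most $k$ in $X$, so their expectations can be estimated. Given $\alpha\in(0,1)$, we propose the confidence set
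\begin{equation}\label{set}
\wh\calB\equiv\big\{\gamma\in\calB:\ \wh E(G)\ge-\varepsilon\|G\|\text{ for every }G=q^2(b\pm\psi)\text{ in \eqref{ineq}}\big\},
\end{equation}
where $\varepsilon=4M^k\{\binom{k+d}{d}/(n\alpha)\}^{1/2}$ and $M$ is the moment bound in Condition (C5) below. Any element of $\wh\calB$ serves as an estimator. The construction uses neither the distribution of $X$ nor its support.

\subsection{Theory}
We first settle when an error can be cancelled.

\begin{theorem}\label{th:cancel}
(i) Let $U$ be a random vector in $\R^d$ with $Ee^{t\|U\|}<\infty$ for all $t>0$. Then $E\exp(t\trans U)\ne0$ for all $t\in\C^d$ if and only if there is an independent random vector $V$ in $\C^d$, with $Ee^{t\|V\|}<\infty$ for all $t>0$, such that $Eg(x+U+V)=g(x)$ for all $x$ and all entire $g$ of exponential type.

(ii) Under \eqref{errors}, if $Q$ has $k$ finite moments, then $E\{g(\sum_ja_jW_j)\mid X,Y,Q\}=g(X)$ for all $g\in\Pi_k$. Apart from reordering, no other weights have this property for all such $Q$.

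(iii) If $g(x)=x_{i_1}\cdots x_{i_l}$ with $l\le k$, then $Sg$ is the average of $W_{j_1i_1}\cdots W_{j_li_l}$ over distinct $j_1,\dots,j_l$. Hence \eqref{errors} alone implies that $Sg$ is real and $E(Sg\mid X,Y,Q)=g(X)$ for all $g\in\Pi_k$.
\end{theorem}

The proof is in Appendix \ref{app:cancel}. By (i), a centred Poisson error has a cancel variate. A nondegenerate bounded error has none, by Hadamard's factorization theorem. Requiring $V$ to be purely imaginary leads instead to van Dantzig's problem (Lukacs, 1968). Part (iii) identifies the symmetrized correction with the unbiased estimator of Halmos (1946).

To study the regression quantile, we impose the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The set $\calB$ is compact and convex, $m$ is real analytic on a neighbourhood of $[-1,1]^d\times\calB$, and $m(\cdot,\beta)$ is not constant on $[-1,1]^d$.
\item The support $\Omega$ of $X$ is a compact convex set with nonempty interior, on which $X$ has a density $f_X$ lying between two positive constants.
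\item $\|F(\cdot\mid x)\|_r\le L$ for all $x\in\Omega$.
\item The conditional density $F'(y\mid x)$ is bounded away from zero for $x\in\Omega$ and $y$ in an open interval $\mathcal Y$ that contains $m([-1,1]^d\times\calB)$.
\item For some $M\ge1$, $\int w_i^2\,dQ(w)\le M^2$ almost surely for $i=1,\dots,d$.
\end{enumerate}
Condition (C1) does not ask $m$ to be entire. Conditions (C2)--(C4) require no continuity in $x$ and allow heteroscedasticity. A conditional density that is bounded together with two derivatives corresponds to $r=3$. Condition (C5) is the only addition to \eqref{errors}. Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $m,\calB,\Omega,\mathcal Y,r$ and the bounds in the conditions, and on $\beta$ only through a lower bound for the oscillation of $m(\cdot,\beta)$ on $\Omega$. They never depend on $k$, $n$ or $x$.

The natural distance on $\Omega$ is the Dubiner metric
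\[
\rho(x,x')\equiv\max_{\|\xi\|=1}\big|D_\xi(x)^{1/2}-D_\xi(x')^{1/2}\big|,\qquad D_\xi(x)\equiv\xi\trans x-\min_{z\in\Omega}\xi\trans z .
\]
It satisfies $c\|x-x'\|\le\rho(x,x')\le\|x-x'\|^{1/2}$. On an interval, a $\rho$-ball of radius $1/k$ has length of order $k^{-1}$ at the centre and $k^{-2}$ at either end. Define
\begin{align*}
\omega_k(x,\gamma)&\equiv\max\{|m(x',\gamma)-m(x,\gamma)|:\ x'\in\Omega,\ \rho(x,x')\le1/k\},\\
\calN_k(t)&\equiv\{\gamma\in\calB:\ |m(x,\gamma)-m(x,\beta)|\le t\,\omega_k(x,\beta)^r\text{ for all }x\in\Omega\}.
\end{align*}
The \emph{identified set} $\calB_k$ consists of all $\gamma\in\calB$ for which the true distribution of $(W_1,\dots,W_k,Y)$ is also produced by some law that satisfies \eqref{model} with parameter $\gamma$, \eqref{errors}, and (C3) on its own support.

\begin{theorem}\label{th:upper}
Under Conditions (C1)--(C5), $\calB_k\subset\calN_k(C)$ for all $k\ge1$. If $k\ge2\ell+4$, then with probability at least $1-\alpha$ we have $\beta\in\wh\calB$ and
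\[
|m(x,\gamma)-m(x,\beta)|\le C\,\omega_k(x,\beta)^r+C^k(n\alpha)^{-1/2}\quad\text{for all }\gamma\in\wh\calB,\ x\in\Omega .
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The sampling term has the root-$n$ order for fixed $k$. Since $\omega_k$ is bounded below by a power of $1/k$, this term is negligible when $\alpha$ is fixed and $k\le c\log n$.

For the converse we specify a family of errors. Take a simplex that contains $[-1,1]^d$ and an integer $J\ge1$. Draw $J$ of its vertices independently, with probabilities equal to the barycentric coordinates of $X$, and let
\begin{equation}\label{hard}
W=\text{mean of the $J$ vertices}+U,
\end{equation}
where $U$ is an independent error with mean zero and finite variance. Independent repetitions of \eqref{hard} satisfy \eqref{errors}, and they satisfy (C5) with $M$ free of $J$. With $d=1$ and $U=0$, this is the binomial measurement of a proportion. With $U$ nonsingular normal, the law of $W-X$ given $X$ tends to that of $U$ in total variation as $J\to\infty$, uniformly in $X$.

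\begin{theorem}\label{th:lower}
Assume Conditions (C1)--(C4) with $L_0\equiv\sup_x\|F(\cdot\mid x)\|_r<L$, and fix $J\ge1$. There is $c>0$, depending also on $J$ and $L-L_0$, with the following property. For every $k\ge1$ and every $\gamma\in\calN_k(c)$, some law of $(X,Y)$ with the same $f_X$ satisfies \eqref{model} with parameter $\gamma$, satisfies (C3) and (C4), and leaves $E\{g(X)I(Y\le y)\}$ unchanged for all $g\in\Pi_{Jk}$ and $y\in\R$. Consequently, under the errors \eqref{hard},
\[
\calN_k(c)\subset\calB_k\subset\calN_k(C)\quad\text{for all }k\ge1 .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The two theorems give the shape of the identified set as well as its size, so they apply to any function of $\beta$. The first inclusion would persist if the error mechanism and $f_X$ were both known.

\subsection{When the error is normal}
We now return to the setting of Li, Ma and Wang (2026), in which a single $W=X+\Sigma^{1/2}U$ is observed, $U$ is standard normal and independent of $(X,Y)$, and $\Sigma$ is known and nonsingular. A fixed number of such replicates reduces to this case by sufficiency. In \eqref{set}, use their correction $Sg=E\{g(W+\sqrt{-1}\,\Sigma^{1/2}V)\mid W\}$, with $V$ an independent standard normal vector, and take
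\[
k=k_n\equiv\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad\varepsilon=n^{-1/5}.
\]

\begin{theorem}\label{th:normal}
Under Conditions (C1)--(C4), $\beta\in\wh\calB\subset\calN_{k_n}(C)$ with probability tending to one, uniformly over laws that satisfy the conditions with the same bounds. If $L_0<L$, then for any $\gamma_n\in\calN_{k_n}(c)$ there are laws with parameter $\gamma_n$, satisfying (C2)--(C4), under which the distribution of the whole sample is within $o(1)$ of the true one in total variation.
\end{theorem}

The proof is in Appendix \ref{app:normal}. The resulting rates are powers of $\log\log n/\log n$, whereas those of Fan and Truong (1993) for nonparametric regression are powers of $(\log n)^{-1/2}$. In particular, the root-$n$ limit stated in Theorem 2.1 of Li, Ma and Wang (2026) cannot hold uniformly over these laws for any estimator. Their variance bounds apply the cancellation identity to squared norms, which are not analytic.

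\section{Examples}
We compute the diameter of $\calN_k(t)$ for fixed $t>0$ and $\beta$ interior to $\calB$. Its order is that of the identified set in Theorem \ref{th:lower} and, with $k=k_n$, the optimal rate under normal errors. In this section $h=1/k$ and $\omega=\omega_k(\cdot,\beta)$.

\subsection*{Example 1}
Let $m(x,\beta)=\beta_0+\beta_1\trans x$ with $\beta_1\ne0$, and let $\Omega$ be an interval or a polytope. Moving from $x$ a distance of order $h^2$ towards the point $z\in\Omega$ that maximizes $|\beta_1\trans(z-x)|$ shows that $\omega\ge ch^2$, and this holds for every $\Omega$. At a vertex $z$, some $\xi$ has $D_\xi(z)=0$ and $D_\xi(x)\ge c\|x-z\|$ on $\Omega$, so $\omega(z)\le Ch^2$. An affine function is determined by its values at the vertices. The diameter therefore has order $k^{-2r}$.

\subsection*{Example 2}
Keep the linear model, but let $\Omega$ be the unit ball with $d\ge2$. Put $e=\beta_1/\|\beta_1\|$, and let $x_\perp$ be the component of $x$ orthogonal to $e$. Taking $\xi=\pm e$ gives $\omega(x)\le Ch^2$ whenever $|e\trans x|\ge1-h^2$. For $\gamma\in\calN_k(t)$, evaluation at $\pm e$ shows that $\gamma_0-\beta_0$ and $e\trans(\gamma_1-\beta_1)$ are $O(h^{2r})$. Evaluation at $(1-h^2)^{1/2}e\pm hv$, for unit vectors $v\perp e$, shows that $v\trans(\gamma_1-\beta_1)=O(h^{2r-1})$.

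The last order is attained. Under a planar rotation at unit angular speed, the velocity $\dot x$ is orthogonal to $x$, so $(\xi\trans\dot x)^2\le1-(\xi\trans x)^2\le2D_\xi(x)$. Rotation by $\pm h$ thus moves $x$ by at most $h$ in the metric $\rho$. Rotating in the plane of $e$ and $x$ gives $\omega(x)\ge ch\|x_\perp\|$. Together with $\omega\ge ch^2$, this yields $\omega(x)^r\ge ch^{2r-1}\|x_\perp\|$. The diameter therefore has order $k^{-(2r-1)}$, so rounding the support costs a factor $k$ in the direction of the slope vector.

\subsection*{Example 3}
Let $\Omega$ be an interval. Suppose that $\partial m(x,\beta)/\partial x$ is nonzero at both end points and has $T$ zeros inside, all simple. Put $\theta=2$ at an end point and $\theta=1$ at a turning point. Near such a point $z$, the definition of $\rho$ gives
\begin{equation}\label{local}
\omega(x)\asymp h\,(h+|x-z|^{1/\theta}),
\end{equation}
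while $\omega\asymp h$ away from these points.

Let $m$ be the general polynomial with $p$ coefficients, and write $\Delta=m(\cdot,\gamma)-m(\cdot,\beta)$. We claim that $\Delta=O(\omega^r)$ uniformly on $\Omega$ if and only if $\gamma-\beta=O(h^r)$ and
\begin{equation}\label{jets}
\Delta^{(i)}(z)=O(h^{2r-\theta i}),\qquad0\le i<r/\theta,
\end{equation}
at every end point and turning point. The first requirement follows from $\omega\le Ch$. Given it, the Taylor terms at $z$ with $i\ge r/\theta$ are $O(\omega^r)$ by \eqref{local}. Restricting the remaining terms to $|x-z|\le h^\theta$ and rescaling proves that \eqref{jets} is necessary. It is sufficient because $u^i\le1+u^{r/\theta}$ for $u=|x-z|/h^\theta$.

Let $s$ be the least nonnegative integer with $T(s+1)+2\lfloor s/2\rfloor+2\ge p$. The left side counts the derivatives $\Delta^{(i)}(z)$ with $\theta i\le s$. By Hermite interpolation these determine $\Delta$, while some nonzero $\Delta$ annihilates all those with $\theta i<s$. The diameter therefore has order
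\[
k^{-\max(r,\,2r-s)}.
\]
For $r=3$, a quadratic is determined to order $k^{-6}$ if its turning point is inside $\Omega$, and to order $k^{-4}$ if it is outside. A cubic with two, one or no turning points gives $k^{-6}$, $k^{-5}$ or $k^{-4}$, and a quartic with none gives $k^{-3}$.

\subsection*{Example 4}
Simulations 1 and 2 of Li, Ma and Wang (2026) fall under Example 1. Their Simulation 3 uses $\beta_0+\beta_1x^2$ on $[0.5,2]$, where the two end points determine both parameters. Their Simulation 4 uses $\beta_0+\beta_1\sin(\beta_2x)$ on $[0.2\pi,1.2\pi]$ with $\beta_1=\beta_2=1$, which has a turning point at $\pi/2$. The gradients $(1,\sin z,z\cos z)$ at this point and the two end points have determinant $\pm\pi\cos(0.2\pi)\{1.4-\sin(0.2\pi)\}\ne0$. By \eqref{local}, the diameter has order $k^{-2r}$ in all four designs, provided no other element of $\calB$ gives the true curve.

\section{Discussion}
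An error model is what makes a regression quantile exactly identified, but replicates come close to replacing it. They allow errors that are skewed, heteroscedastic and related to the response, and the remaining ambiguity shrinks much faster in $k$ than an expansion in the error variance suggests. Error-free covariates with finitely many values can be handled by applying the results within strata.

Our results concern orders of magnitude. We have not optimized the constants or studied \eqref{set} numerically, so we make no claim about its width for two or three replicates. The lower bound holds for the errors \eqref{hard}, and other error laws may identify more. Continuous error-free covariates, unbounded supports, and the optimal sampling term when $k$ is much larger than $\log n$ remain to be treated.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

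\subsection{Proof of Theorem \ref{th:cancel}}\label{app:cancel}
(i) Taking $g(x)=\exp(t\trans x)$ gives $E\exp(t\trans U)\,E\exp(t\trans V)=1$, so the first factor has no zero.

Conversely, suppose it has no zero, and expand the entire function $1/E\exp(t\trans U)$ as $\sum_sc_st^s/s!$ over multi-indices $s$. Then $c_0=1$ and $|c_s|^{1/|s|}=o(|s|)$. Choose $s$ at random with probability $\pi_s=2^{-d-|s|}$. If $s=0$, put $V=0$. Otherwise put
\[
V=R_s\big(e^{\sqrt{-1}\,\theta_1},\dots,e^{\sqrt{-1}\,\theta_d}\big),\qquad R_s=(2|c_s|/\pi_s)^{1/|s|},
\]
where $\theta$ has density $(2\pi)^{-d}\{1+\cos(s\trans\theta-\arg c_s)\}$ on $[0,2\pi]^d$. For $s'\ne0$, we have $E(V^{s'}\mid s)=I(s'=s)c_s/\pi_s$, so $EV^{s'}=c_{s'}$. Since $R_s=o(|s|)$, all exponential moments of $\|V\|$ are finite. It follows that $E\exp\{t\trans(U+V)\}=1$, and hence $E(U+V)^s=0$ for all $s\ne0$. For $g$ of exponential type, the Taylor series of $g(x+U+V)$ about $x$ is dominated by an exponential of $\|U+V\|$. Taking expectations term by term gives $g(x)$.

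(ii) Taking logarithms in \eqref{weights} gives
\begin{equation}\label{powers}
\sum_ja_j=1,\qquad\sum_ja_j^l=0\quad(2\le l\le k),
\end{equation}
a classical property of the truncated exponential series. Condition on $(X,Y,Q)$, and work with formal power series in $t$ modulo terms of degree above $k$. Write $E\exp\{t\trans(W_1-X)\}=\exp\{\sum_{l=2}^kK_l(t)\}$, with $K_l$ homogeneous of degree $l$. Independence and \eqref{powers} give
\[
E\exp\Big\{t\trans\Big(\sum_ja_jW_j-X\Big)\Big\}=\exp\Big\{\sum_{l=2}^kK_l(t)\sum_ja_j^l\Big\}=1,
\]
which proves unbiasedness. Conversely, linear $g$ force the weights to sum to one. A centred Poisson error, for which no $K_l$ vanishes, then forces the rest of \eqref{powers}. By Newton's identities, \eqref{powers} determines the weights up to order.

(iii) The difference $d(w_1,\dots,w_k)$ of the two statistics is symmetric. By (ii), it has mean zero whenever $Q$ puts masses $\pi_1,\dots,\pi_k$ at $w_1,\dots,w_k$. This mean is a homogeneous polynomial in $\pi$, so it vanishes identically. Its coefficient of $\pi_1\cdots\pi_k$ is $k!\,d(w_1,\dots,w_k)$. \qed

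\subsection{Auxiliary results}
Let $|\cdot|$ denote Lebesgue measure on sets, and write
\[
B(x,t)=\{x'\in\Omega:\rho(x,x')\le t\},\qquad B_x=B(x,1/k),\qquad R(x,x')=1+k\rho(x,x').
\]
Each $B(x,t)$ is the intersection of $\Omega$ with a family of slabs, so it is compact and convex. We use three results of Dai and Prymak (2024). They are Theorems 2.1--2.3 of the arXiv version, transferred to a general convex body by inequality (3.4) there. The constants depend only on $\Omega$.
\begin{enumerate}[label=(D\arabic*)]
\item For $g\in\Pi_i$ and $x,x'\in\Omega$, $|g(x)-g(x')|\le Ci\rho(x,x')\sup_\Omega|g|$.
\item For $x\in\Omega$ and $i\ge1$, there is $P\in\Pi_i$ with $P(x)=1$ and $0\le P(x')\le C\exp[-c\{i\rho(x,x')\}^{1/2}]$ for all $x'\in\Omega$.
\item For $x\in\Omega$ and $t>0$, $|B(x,2t)|\le C|B(x,t)|$.
\end{enumerate}
We also use the Remez inequality of Brudnyi (1999). If $f$ is holomorphic in a complex Euclidean ball, then for each smaller concentric ball there is $\nu<\infty$ such that
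\begin{equation}\label{brudnyi}
\sup_I|f|\le(4|I|/|A|)^\nu\sup_A|f|
\end{equation}
for every real line segment $I$ in the smaller ball and every $A\subset I$ of positive length.

\begin{lemma}\label{lem:remez}
There are $C$ and $\nu>0$ with the following property. Let $\varphi$ be $m(\cdot,\gamma)-m(x,\gamma)$ or $m(\cdot,\gamma)-m(\cdot,\gamma')$, where $x\in\Omega$ and $\gamma,\gamma'\in\calB$. For every compact convex $V\subset\Omega$ and every $A\subset V$ with $|A|>0$,
\[
\sup_V|\varphi|\le C(|V|/|A|)^\nu\sup_A|\varphi| .
\]
\end{lemma}
\begin{proof}
Regard each of the two expressions as a single analytic function of all its arguments. It extends holomorphically to a neighbourhood of a compact convex set. A finite cover by balls gives \eqref{brudnyi}, with one $\nu$, for all segments in this set shorter than some fixed length $\ell_0$. Cut a longer segment into a bounded number of equal pieces shorter than $\ell_0/2$. In one piece, $A$ has relative length at least $|A|/|I|$, and passing from a piece to its neighbour costs a factor at most $8^\nu$. Thus \eqref{brudnyi} holds on all segments, up to a constant factor.

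We pass to $V$ by the ray argument of Brudnyi and Ganzburg (1973). Let $z$ maximize $|\varphi|$ on $V$. Let $l_V(u)$ and $l_A(u)$ be the lengths of $V$ and $A$ on the ray from $z$ in direction $u$. Then $|V|=d^{-1}\int l_V^d\,du$ and $|A|\le\int l_V^{d-1}l_A\,du$. Hence some ray has $l_A/l_V\ge|A|/(d|V|)$, and we apply the segment inequality on that ray.
\end{proof}

By (D3) and Lemma \ref{lem:remez}, there is $\lambda>0$ such that, for all $R\ge1$ and all $\varphi$ as in the lemma,
\begin{equation}\label{growth}
|B(x,R/k)|\le CR^\lambda|B_x|,\qquad\sup_{B(x,R/k)}|\varphi|\le CR^\lambda\sup_{B_x}|\varphi| .
\end{equation}
Because $B_{x'}\subset B\{x,R(x,x')/k\}$, this gives
\begin{equation}\label{slow}
|B_{x'}|\le CR(x,x')^\lambda|B_x|,\qquad\omega_k(x',\gamma)\le CR(x,x')^\lambda\omega_k(x,\gamma).
\end{equation}
Taking $R$ of order $k$ in \eqref{growth}, and using $\|x-x'\|\le C\rho(x,x')$, we also obtain
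\begin{equation}\label{crude}
|B_x|\ge ck^{-\lambda},\qquad\omega_k(x,\beta)\ge ck^{-\lambda},\qquad\omega_k(x,\gamma)\le C/k .
\end{equation}
Finally, summing over the shells $i\le R(x,x')<i+1$ shows that, for fixed $a,c>0$,
\begin{equation}\label{shell}
\int_\Omega R(x,x')^a\,e^{-cR(x,x')^{1/2}}dx'\le C|B_x| .
\end{equation}

\begin{lemma}\label{lem:kernel}
For fixed $J$ and every $k\ge1$, there is a Borel function $\kappa$ on $\Omega^2$ such that
\[
\int_\Omega\kappa(x,x')g(x)\,dx=g(x')\quad(g\in\Pi_{Jk}),\qquad|\kappa(x,x')|\le C|B_x|^{-1}e^{-cR(x,x')^{1/2}} .
\]
\end{lemma}
\begin{proof}
Let $P_x$ be the polynomial in (D2) with $i=k$, and let $\mathcal K$ be the reproducing kernel of $\Pi_{(J+1)k}$ in $L^2(\Omega)$. Given $g\in\Pi_{(J+1)k}$, let $z$ maximize $|gP_x|$ on $\Omega$. By (D1), $|gP_x|\ge|g(x)|/2$ on $B(z,c/k)$. Then (D2), (D3) and \eqref{slow} give
\[
\int_\Omega g^2\ge c\,g(x)^2e^{cR(x,z)^{1/2}}|B_z|\ge c\,g(x)^2|B_x| .
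\]
Hence $\mathcal K(x,x)\le C/|B_x|$, and so $|\mathcal K(x,x')|\le C(|B_x||B_{x'}|)^{-1/2}$.

By compactness, there is a Borel map $x'\mapsto z$ with finitely many values such that $P_z(x')>1/2$ and $\rho(z,x')<1/k$. Put $\kappa(x,x')=\mathcal K(x,x')P_z(x)/P_z(x')$. The identity holds because $gP_z\in\Pi_{(J+1)k}$. The bound follows from (D2) and \eqref{slow}.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
For $k$ below any fixed number, the bounds on $m(x,\gamma)-m(x,\beta)$ follow from \eqref{crude} and the boundedness of $m$. We may therefore assume $k\ge2\ell+4$.

We first establish coverage. For a monomial $g\in\Pi_k$, Theorem \ref{th:cancel}(iii) and (C5) give $E(Sg)^2\le M^{2k}$. Symmetrize, order the subjects by their responses, and apply Doob's inequality. This yields
\begin{equation}\label{doob}
E\sup_{y\le\infty}\big|(\wh E-E)\{g(X)I(Y\le y)\}\big|^2\le16E(Sg)^2/n .
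\end{equation}
There are $\binom{k+d}d$ monomials. By Markov's inequality, with probability at least $1-\alpha$ we have $|\wh E(G)-E(G)|\le\varepsilon\|G\|$ for all $G$. On this event, \eqref{ineq} shows that $\beta\in\wh\calB$, and every $\gamma\in\wh\calB$ satisfies
\begin{equation}\label{pop}
E(G)\ge-2\varepsilon\|G\|\quad\text{for all }G=q^2(b\pm\psi).
\end{equation}
Every $\gamma\in\calB_k$ satisfies \eqref{pop} with $\varepsilon=0$, because $E(G)$ is determined by the distribution of the observations. It thus suffices to show that \eqref{pop} implies
\begin{equation}\label{goal}
|m(x_0,\gamma)-m(x_0,\beta)|\le C\omega_k(x_0,\beta)^r+C^k\varepsilon\quad\text{for all }x_0\in\Omega .
\end{equation}

Fix $x_0$ and write
\[
\Delta=m(\cdot,\gamma)-m(\cdot,\beta),\qquad D=\sup_{B_{x_0}}|\Delta|,\qquad\omega=\omega_k(x_0,\beta),
\]
and $\Gamma(x)=F\{m(x,\gamma)\mid x\}-\tau$. We may assume that $D>\omega^r$. The functions $m(\cdot,\gamma)$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[-1,1]^d$. Truncating their Chebyshev series and using \eqref{crude} gives $\delta_N\le Ce^{-ck}\le C\omega^{2r}$.

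Let $P$ be the polynomial in (D2) at $x_0$ with $i=N$, and let $\Delta_N=m_N(\cdot,\gamma)-m_N(\cdot,\beta)$. We choose
\[
y=m(x_0,\gamma),\qquad h=\omega+\omega_k(x_0,\gamma),\qquad q_\pm=P\,(1\pm\Delta_N/D)\in\Pi_{2N}.
\]
By \eqref{growth}, $|t(x)|+|\Delta_N(x)|/D\le CR(x_0,x)^\lambda$ on $\Omega$. Since $N\asymp k$, (D2) and \eqref{shell} give $E(q_\pm^2b)\le Ch^r|B_{x_0}|$. The polynomials in the resulting functions $G$ are bounded on $\Omega$ by $Ck^C$. As $\Omega$ contains a cube, expansion in the Chebyshev polynomials of that cube gives $\|G\|\le C^k$. Combining \eqref{bias} and \eqref{pop}, we obtain
\begin{equation}\label{above}
|E\{q_\pm(X)^2\Gamma(X)\}|\le Ch^r|B_{x_0}|+C^k\varepsilon .
\end{equation}

Next we bound the difference of these two expectations from below. By (D1) and (D3), $P\ge1/2$ on a ball $V=B(x_0,c/k)\subset B_{x_0}$ with $|V|\ge c|B_{x_0}|$. Lemma \ref{lem:remez}, applied on $B_{x_0}$, shows that $|\Delta|$ has supremum at least $cD$ on every subset of $V$ of measure at least $|V|/2$. Hence $|\Delta|\ge cD/2$ on at least half of $V$. Condition (C4) gives $\Delta\Gamma\ge c\Delta^2$ on $\Omega$, and \eqref{shell} gives $E(P^2)\le C|B_{x_0}|$. Therefore
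\[
\tfrac14E\{(q_+^2-q_-^2)\Gamma\}=\frac{E(P^2\Delta_N\Gamma)}D\ge|B_{x_0}|\Big(cD-\frac{C\delta_N}D\Big)\ge|B_{x_0}|(cD-C\omega^r).
\]
Together with \eqref{above} and \eqref{crude}, this gives $D\le Ch^r+C^k\varepsilon$.

Finally, $\omega_k(x_0,\gamma)\le\min(\omega+2D,C/k)$, so $h^r\le C\omega^r+Ck^{1-r}D$. Since $r>1$, the term in $D$ can be absorbed on the left once $k$ exceeds a constant. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
Let $\gamma\in\calN_k(c_0)$, where $c_0$ will be chosen last. By \eqref{slow} and \eqref{crude},
\[
|\omega_k(x,\gamma)-\omega_k(x,\beta)|\le2c_0\sup_{B_x}\omega_k(\cdot,\beta)^r\le\omega_k(x,\beta)/2
\]
for small $c_0$. Write $\mu=m(\cdot,\gamma)$ and $\omega=\omega_k(\cdot,\gamma)$. Then $\omega$ is positive and upper semicontinuous, and $|\mu-m(\cdot,\beta)|\le2^rc_0\omega^r$.

We place a narrow ridge along the graph of $\mu$ and remove its moments. Fix a $C^\infty$ function $u:\R\to[0,1]$ supported in $[-1,1]$ with $u(0)=1$. For $\eta\in(0,1)$ and a bounded Borel function $v$ on $\Omega$, define
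\begin{align*}
H(x,y)&=v(x)\,\omega(x)^r\,u\Big\{\frac{y-\mu(x)}{\eta\,\omega(x)}\Big\},\\
H^*(x,y)&=H(x,y)-\int_\Omega\kappa(x,x')H(x',y)\,dx' .
\end{align*}
By Lemma \ref{lem:kernel},
\begin{equation}\label{orth}
\int_\Omega H^*(x,y)g(x)\,dx=0\quad\text{for all }g\in\Pi_{Jk},\ y\in\R .
\end{equation}
On the graph we have $H^*\{x,\mu(x)\}=\omega(x)^r(v-\mathcal Tv)(x)$, where
\[
\mathcal Tv(x)=\int_\Omega\kappa(x,x')\frac{\omega(x')^r}{\omega(x)^r}\,u\Big\{\frac{\mu(x)-\mu(x')}{\eta\,\omega(x')}\Big\}v(x')\,dx' .
\]

We claim that $\mathcal T$ has norm at most $1/2$ in the supremum norm, for some $\eta$ free of $k$, $\gamma$ and $c_0$. By Lemma \ref{lem:kernel}, \eqref{slow} and \eqref{shell}, the region $R(x,x')>R_0$ contributes at most $C/R_0$ to the norm, whatever $\eta$ is. Fix $R_0\ge1$ so that this is at most $1/4$. On the remaining region, $\omega(x')\le C\omega(x)$. There the kernel of $\mathcal T$ is bounded by $C/|B_x|$ and vanishes outside
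\[
A=\{x'\in B(x,R_0/k):\ |\mu(x')-\mu(x)|\le C\eta\,\omega(x)\}.
\]
The supremum of $|\mu-\mu(x)|$ on $B(x,R_0/k)$ is at least $\omega(x)$. Lemma \ref{lem:remez} and \eqref{growth} therefore give $|A|\le C\eta^{1/\nu}|B_x|$. This region contributes at most $C\eta^{1/\nu}$, which proves the claim. We fix $\eta$, also taking it small enough that $H(x,\cdot)$ and $H^*(x,\cdot)$ are supported in $\mathcal Y$ for all $x$.

The Neumann series now gives a bounded Borel solution of
\[
(v-\mathcal Tv)(x)=f_X(x)\,[\tau-F\{\mu(x)\mid x\}]/\omega(x)^r .
\]
The right side is bounded by $Cc_0$, so $\sup|v|\le Cc_0$. By scaling, $\|H(x,\cdot)\|_r\le C\eta^{-r}\sup|v|$. Since $\int|\kappa(x,x')|\,dx'\le C$, it follows that $\|H^*(x,\cdot)\|_r\le Cc_0$. Define
\[
F^*(y\mid x)=F(y\mid x)+H^*(x,y)/f_X(x).
\]
It agrees with $F$ outside $\mathcal Y$. For small $c_0$, its derivative on $\mathcal Y$ is at least half the lower bound in (C4), and $\|F^*(\cdot\mid x)\|_r\le L$. Thus $F^*$ is a conditional distribution function that satisfies (C3) and (C4). The choice of $v$ gives $F^*\{m(x,\gamma)\mid x\}=\tau$ for every $x\in\Omega$, and \eqref{orth} gives the equality of moments.

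Under \eqref{hard}, the conditional probability given $(X,Y)$ of any event determined by $W_1,\dots,W_k$ is a polynomial in $X$ of degree at most $Jk$. The two laws therefore produce the same distribution of observations, so $\gamma\in\calB_k$. The other inclusion is Theorem \ref{th:upper}. \qed

\subsection{Proof of Theorem \ref{th:normal}}\label{app:normal}
Put $k=k_n$. Since $E\exp\{t\trans(U+\sqrt{-1}\,V)\}=1$, the statistic $Sg$ is again conditionally unbiased for $g(X)$. For a monomial $g\in\Pi_k$, Jensen's inequality gives
\[
E(Sg)^2\le E\{1+\|X+\Sigma^{1/2}(U+\sqrt{-1}\,V)\|\}^{2k}\le(Ck)^k=n^{1/2+o(1)}.
\]
By \eqref{doob}, with probability tending to one, $|\wh E(G)-E(G)|\le n^{-1/5}\|G\|$ for all $G$. On this event $\beta\in\wh\calB$, and \eqref{goal} holds for all $\gamma\in\wh\calB$. The term $C^k\varepsilon=n^{-1/5+o(1)}$ is negligible by \eqref{crude}. This proves the first statement.

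For the second, take the law constructed in Appendix \ref{app:lower} with $J=6$ and $\gamma=\gamma_n$. The two joint densities of $(X,Y)$ differ by $\partial H^*/\partial y$. This difference has $L^1$ norm at most $2$, and for each $y$ it is orthogonal to $\Pi_{6k}$. Let $\phi$ be the $N(0,\Sigma)$ density. In the Hermite expansion of $\phi(w-x)/\phi(w)$, the terms of different degrees are orthogonal in $L^2(\phi)$. The term of degree $i$ is a polynomial of degree $i$ in $x$, with squared norm $(x\trans\Sigma^{-1}x)^i/i!$. Terms with $i\le6k$ contribute nothing to the difference of the two densities of $(W,Y)$. The $L^1$ distance between these densities is therefore at most
\[
2\sup_{x\in\Omega}\Big\{\sum_{i>6k}\frac{(x\trans\Sigma^{-1}x)^i}{i!}\Big\}^{1/2}\le\frac{C^k}{\{(6k)!\}^{1/2}}=n^{-3/2+o(1)}.
\]
The distance between the distributions of the samples is at most $n$ times this, and tends to zero. \qed

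\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brudnyi, A. (1999). On local behavior of analytic functions. \emph{J. Funct. Anal.} 169, 481--493.
\item Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
\item Chesher, A. (2017). Understanding the effect of measurement error on quantile regressions. \emph{J. Econometrics} 200, 223--237.
\item Dai, F. and Prymak, A. (2024). Optimal polynomial meshes exist on any multivariate convex domain. \emph{Found. Comput. Math.} 24. arXiv:2205.14111.
\item Dubiner, M. (1995). The theory of multi-dimensional polynomial approximation. \emph{J. Anal. Math.} 67, 39--116.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1900--1925.
\item Firpo, S., Galvao, A. F. and Song, S. (2017). Measurement errors in quantile regression models. \emph{J. Econometrics} 198, 146--164.
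\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item He, X. and Liang, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. \emph{Statist. Sinica} 10, 129--140.
\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Li, M., Ma, Y. and Wang, L. (2026). Quantile regression with measurement errors. arXiv:2607.00188.
\item Lukacs, E. (1968). Contributions to a problem of D. van Dantzig. \emph{Theory Probab. Appl.} 13, 116--127.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16, 63--76.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
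\item Stefanski, L. A., Novick, S. J. and Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. \emph{Biometrika} 92, 732--736.
\item Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.
\item Timan, A. F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press.
\item Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika} 99, 405--421.
\item Wei, Y. and Carroll, R. J. (2009). Quantile regression with measurement error. \emph{J. Amer. Statist. Assoc.} 104, 1129--1143.
\item Woolsey, N. and Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
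\end{list}
\end{document}
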